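# Learning Infinite-Horizon Average-Reward Constrained MDPs with Few Policy Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner must change its policy in an average-reward constrained Markov decision process (CMDP) to keep regret and constraint violation small at all times up to $T$. Without constraints, $O(\log T)$ switches suffice for $\tilde O(\sqrt T)$ regret. For weakly communicating CMDPs, the $\tilde O(\sqrt T)$ bounds of Chen, Jain and Luo (2022) and of later work require an optimal stationary policy, and they grow with its bias span. We determine the price of removing these two restrictions.

First, on *every* weakly communicating CMDP without such a policy, a learner with $K$ switches suffers regret or violation $\Omega(\sqrt T+T^{2/3}/K^{1/3})$, even if it knows the model. Next, for diameter $D$ and span $B\ge D$, we prove a lower bound of order $\sqrt{DT}+\min\{\sqrt{BT/K},(DT^2/K)^{1/3}\}$. Finally, we give an algorithm for communicating CMDPs that matches both bounds, up to logarithms and a polynomial in the numbers of states and actions. Hence every communicating CMDP needs either $O(\log T)$ or $\tilde\Theta(\sqrt T)$ switches for the $\sqrt T$ rate, and the existence of an optimal stationary policy decides which.

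## 1 Introduction

Average-reward MDPs can be learned with very few changes of policy. UCRL2 (Jaksch et al., 2010) replans only when a visit count doubles, yet its regret is $\tilde O(DS\sqrt{AT})$ throughout the first $T$ steps. Here $S$ and $A$ count states and actions, and $D$ is the diameter. This matters whenever each new policy must be validated before deployment.

The theory under a cost constraint looks different. Chen et al. (2022) proved $\tilde O(T^{2/3})$ regret and violation for weakly communicating CMDPs with an efficient algorithm, and $\tilde O(\sqrt T)$ with an inefficient one. Yu et al. (2026b) recently obtained $\tilde O(\sqrt T)$ efficiently. All three results need an optimal stationary policy whose gains do not depend on the initial state, and such a policy need not exist. They scale with its bias span, which the diameter does not bound. They also change policy polynomially often. Chen et al. further observed that two attempts at diameter-based bounds (Agarwal et al., 2021a,b) relied on an unjustified bound on the span.

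Can these results be improved to a guarantee like that of UCRL2? We show that they cannot, and we find the best trade-off. Call the largest regret or violation at any time $t\le T$ the *error*. Our contributions are the following.

- In Section 3, we show that the assumption of Chen et al. is necessary for the $\sqrt T$ rate with few switches. On every instance where it fails, $K$ switches force error $\Omega(\sqrt T+(T^2/K)^{1/3})$.

- In Section 4, we let the assumption hold with span at most $B$ and prove a lower bound of order
$$\Psi=\sqrt{DT}+\min\Big\{\sqrt{BT/K},\ (DT^2/K)^{1/3}\Big\}.\tag{1}$$
It holds on ergodic CMDPs with two states, even when the policies may depend on time. In particular, no algorithm that replans only when a count doubles has error $\mathrm{poly}(D,S,A)\cdot\tilde O(\sqrt T)$ with high probability.

- In Section 5, we achieve error $\tilde O(S^3A\Psi)$ with $K+O(SA\log T)$ switches, for unknown transitions and without a strictly feasible policy. For $B=\infty$, the algorithm is efficient and needs no optimal stationary policy. The main idea is that any direction in which reward and cost fluctuate strongly is also one in which they can be steered strongly.

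The lower bounds use the requirement that the learner do well at all times. They do not apply to a learner judged only at one known final time (see Section 2). We have not optimized the dependence on $S$ and $A$.

**Related Work.** Regret in ergodic CMDPs was studied by Singh et al. (2020) and Chen et al. (2022). Ghosh et al. (2023) and Yu et al. (2026a) treat linear CMDPs, again assuming an optimal stationary policy. The algorithm of Yu et al. (2026b) adds the running violation to the state, so its policy on the original states may change at every step. Provodin et al. (2024) give Bayesian bounds for communicating CMDPs. The possible absence of stationary optima is classical; see Ross and Varadarajan (1991), whose decomposition into communicating classes is the model for our Lemma 1.

The closest earlier result is due to Cheung (2019), for concave objectives. In an example with several self-loops, he shows that traveling between the loops too often or too rarely both hurt anytime regret. The $\sqrt T$ term of our Theorem 1 generalizes that argument. The argument does not bound policy switches, because one randomized stationary policy can travel at any chosen rate. Our terms involving $K$ come from the unavoidable randomness in the timing of these trips.

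Limited switching has been studied in bandits (Simchi-Levi and Xu, 2019), online convex optimization (Chen et al., 2020), and episodic MDPs, where $O(\log\log T)$ switches suffice (Qiao et al., 2022). We know of no earlier polynomial lower bound on switches for finite stochastic CMDPs.

## 2 Preliminaries

A CMDP $\mathcal M=(\mathcal S,\mathcal A,r,c,\tau,P)$ has $S\ge2$ states and $A$ actions. The reward and cost functions $r,c\in[0,1]^{\mathcal S\times\mathcal A}$ and the threshold $\tau\in[0,1]$ are known. The transition distributions are $P_{s,a}\in\Delta_{\mathcal S}$.

The *diameter* is the maximum, over ordered pairs of states, of the least expected time to travel from one to the other. The CMDP is *communicating* if its diameter is finite. It is *weakly communicating* if it consists of a closed communicating set and of states that are transient under every stationary policy.

Let $\mathcal Q$ be the polytope of distributions $\mu$ on $\mathcal S\times\mathcal A$ with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P_{s,a}(s')$ for all $s'$. We assume that the program
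$$J^\star=\max\{\langle\mu,r\rangle:\ \mu\in\mathcal Q,\ \langle\mu,c\rangle\le\tau\}\tag{2}$$
is feasible. In a weakly communicating CMDP, $J^\star$ is also the supremum of the average reward over feasible stationary policies (Yu et al., 2026a).

We call a stationary, possibly randomized, policy $\pi$ *optimal* if its long-run average reward and cost are constants $J_r=J^\star$ and $J_c\le\tau$, independent of the initial state. Its bias functions then satisfy
$$v^d(s)=\sum_a\pi(a|s)\big(d(s,a)-J_d+P_{s,a}v^d\big),\qquad d\in\{r,c\}.$$
The CMDP is *regular* if it has an optimal policy, which is the setting of Chen et al. (2022). It has *span at most $B$* if some optimal policy has $\mathrm{sp}(v^r),\mathrm{sp}(v^c)\le B$. By convention, every CMDP has span at most $\infty$.

At step $t$, the learner sees $s_t$ and chooses a stationary policy $\pi_t$, using the whole history and private randomness. Then $a_t\sim\pi_t(\cdot|s_t)$ and $s_{t+1}\sim P_{s_t,a_t}$ are drawn. A *switch* is a step with $\pi_t\ne\pi_{t-1}$. Regret, violation and error are
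$$R_t=\sum_{i\le t}\big(J^\star-r(s_i,a_i)\big),\qquad C_t=\sum_{i\le t}\big(c(s_i,a_i)-\tau\big),\qquad E_T=\max_{0\le t\le T}\max\{R_t,C_t\}.$$
If an algorithm does not know the horizon and has the usual high-probability bounds at each fixed time, a union bound turns these into a bound on $E_T$.

**A Two-State Family.** For $2\le D\le\ell\le\infty$, let $\mathcal M(D,\ell)$ have states $\{0,1\}$, threshold $\tau=1/2$, and the following actions at state $s$.

| action | reward | cost | probability that the state flips |
|---|---|---|---|
| stay | $s$ | $s$ | $1/\ell$ |
| move | $0$ | $1$ | $1/D$ |

The diameter is $D$. Since $r\le c$, with equality exactly for "stay", we have $J^\star=1/2$. For finite $\ell$, the CMDP is ergodic and always staying is optimal, with span $\ell/2$.

For $\ell=\infty$, the only solution of (2) mixes the two self-loops, and the CMDP is not regular. A learner judged only at time $T$ could cross once, at time $T/2$. A learner judged by $E_T$ must cross repeatedly.

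**Notations.** We write $\mathrm{sp}(v)=\max_sv(s)-\min_sv(s)$. For a distribution $p$, we write $pv$ and $\mathbb V(p,v)$ for the mean and variance of $v$ under $p$. We abbreviate $P_t=P_{s_t,a_t}$. The notation $\tilde O$ hides factors polylogarithmic in $SAT/\delta$, where $\delta$ is a failure probability.

## 3 Results for Irregular CMDPs

Our first lower bound holds for each irregular instance separately.

**Theorem 1.** *Let $\mathcal M$ be weakly communicating and not regular. There are $\epsilon>0$ and $T_0$, depending only on $\mathcal M$, such that the following holds for all $T\ge T_0$, all integers $K\ge1$, and all initial states. Every learner with at most $K$ switches, even one that knows $\mathcal M$ and $T$, satisfies*
$$\Pr\Big(E_T>\epsilon\max\big\{\sqrt T,\ (T^2/K)^{1/3}\big\}\Big)\ge\frac12.$$

**Analysis.** Constants in this section depend only on $\mathcal M$. The three lemmas are proved in Appendix A.

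The first says that every irregular CMDP resembles $\mathcal M(D,\infty)$. Its states split into a side that overspends and a side that underspends, and changing sides is wasteful.

**Lemma 1.** *There are $\lambda,\gamma,\kappa>0$, a set $\mathcal Z\subseteq\mathcal S\times\mathcal A$, signs $\chi\in\{-1,1\}^{\mathcal S}$, and $h_1,h_2\in\mathbb R^{\mathcal S}$ such that for all $(s,a)$:*

*(a) if $(s,a)\in\mathcal Z$ and $P_{s,a}(s')>0$, then $\chi(s')=\chi(s)$;*

*(b) $J^\star-r(s,a)+\lambda(c(s,a)-\tau)\ge\gamma\,\mathbb I\{(s,a)\notin\mathcal Z\}+h_1(s)-P_{s,a}h_1$;*

*(c) $\chi(s)(c(s,a)-\tau)\ge\gamma-\kappa\,\mathbb I\{(s,a)\notin\mathcal Z\}+h_2(s)-P_{s,a}h_2$.*

Call step $t$ *wasteful* if $(s_t,a_t)\notin\mathcal Z$, and let $G_t$ count the wasteful steps up to time $t$. Small error limits $G_T$ and confines the violation from both sides. To state this, define the event
$$\mathcal G_y=\Big\{G_T\le y,\ \max_{t\le T}|C_t|\le y\Big\}.$$

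**Lemma 2.** *There is $\kappa_1\ge1$ such that $\Pr(E_T\le x)\le\Pr(\mathcal G_{\kappa_1x})+1/4$ for every learner and every $x\ge1$.*

The key step is that a stationary policy with few wasteful steps must fluctuate. This holds uniformly over policies, however slowly they mix.

**Lemma 3.** *There is $\epsilon_1>0$ with the following property. Run any stationary policy for $n$ steps from any state. If $g,y\ge1$, $g\le\epsilon_1n$ and $y\sqrt g\le\epsilon_1n$, then*
$$\Pr\Big(G_n\le g,\ \max_{t\le n}|C_t|\le y\Big)\le\frac18.$$

*Proof of Theorem 1.* Let $x$ be the threshold in the theorem and let $y=\kappa_1x$. We choose $\epsilon$ small and then $T_0$ large, so that in particular $x\ge1$. By Lemma 2, it suffices to show $\Pr(\mathcal G_y)\le1/4$.

Suppose first that $K\ge\sqrt T$, so that $y=\kappa_1\epsilon\sqrt T$. Sum Lemma 1(c) along the trajectory. Up to a bounded term, $\sum_t(h_2(s_t)-P_th_2)$ is a martingale with bounded increments. So with probability at least $3/4$,
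$$\sum_{t\le T}\chi(s_t)\big(c(s_t,a_t)-\tau\big)\ge\gamma T/2-\kappa G_T.$$
On $\mathcal G_y$, the sign $\chi(s_t)$ changes at most $y$ times, by Lemma 1(a). Each run of constant sign contributes at most $2y$ to the left side. For small $\epsilon$ we have $2y(y+1)+\kappa y<\gamma T/2$, so the displayed event excludes $\mathcal G_y$.

Now suppose that $K<\sqrt T$. Take $4K$ consecutive windows of length $n=\lfloor T/(4K)\rfloor\ge T/(8K)$, and put $g=\max\{1,y/K\}$. Call a window *quiet* if it has no switch, has at most $g$ wasteful steps, and keeps its partial sums of $c-\tau$ within $[-2y,2y]$. On $\mathcal G_y$, at most $K$ windows fail the first condition, at most $K$ fail the second, and none fails the third. So at least half of the windows are quiet.

Since $K<\sqrt T$, we have
$$g\le y\le\kappa_1\epsilon\,T/K,\qquad y\sqrt{y/K}=(\kappa_1\epsilon)^{3/2}\,T/K.$$
For small $\epsilon$, Lemma 3 therefore applies with parameters $g$ and $2y$. Condition on the history and the policy at the start of a window. Couple the learner with a copy that keeps this policy for the whole window. The two agree until the first switch, so the window is quiet with probability at most $1/8$. By Markov's inequality, the probability that at least half of the windows are quiet is at most $1/4$. ∎

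## 4 Results for CMDPs with Bounded Span

The same obstacle appears in regular CMDPs with a large span. Here we allow the learner more power. It may deploy *Markov* policies, that is, arbitrary sequences of randomized decision rules indexed by time. These include the finite-horizon policies of Chen et al. (2022). A switch is counted only when the sequence is replaced.

**Theorem 2.** *There is an absolute constant $\epsilon>0$ such that the following holds. Let $D\ge32$ and $K\ge1$ be integers, let $B\in[D,\infty]$, and let $T\ge D/\epsilon$. Then there is a finite $\ell\in[D,B]$ such that, on $\mathcal M(D,\ell)$, every learner with at most $K$ switches between Markov policies has $\Pr(E_T>\epsilon\Psi)\ge1/2$.*

**Analysis.** Overriding the natural flips costs about $DT/\ell$ in total. Tolerating them creates an imbalance of about $\sqrt{\ell T/K}$ between consecutive switches. We choose $\ell$ to make both options expensive.

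Let $G_t$ now count the "move" steps, and let $Y_t=\sum_{i\le t}(s_i-1/2)$. Then $R_t+C_t=G_t$. Moreover, $r(s,a)\le s\le c(s,a)$ gives $-R_t\le Y_t\le C_t$. Hence
$$E_T\le x\quad\Longrightarrow\quad G_T\le2x\ \text{ and }\ \max_{t\le T}|Y_t|\le x.\tag{3}$$
The following analogue of Lemma 3 is proved in Appendix B.

**Lemma 4.** *There is an absolute constant $\epsilon_2>0$ with the following property. Let $\ell\ge D\ge32$ be integers, and run any Markov policy on $\mathcal M(D,\ell)$ for $n=m\ell$ steps from any state, where $m\ge1/\epsilon_2$ is an integer. If $g\le\epsilon_2Dm$ and $y\le\epsilon_2\ell\sqrt m$, then $\Pr(G_n\le g,\ |Y_n|\le y)\le1/8$.*

*Proof of Theorem 2.* Put $x=\epsilon\Psi$ and $\ell_0=\min\{B,(D^2TK)^{1/3}\}$. The minimum in (1) equals $\Psi_0=\sqrt{\ell_0T/K}$, and $\Psi_0\le DT/\ell_0$. Fix a large absolute constant $\kappa_2$, and then take $\epsilon$ small.

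*Case 1: $\Psi_0\le\kappa_2\sqrt{DT}$.* Take $\ell=D$. The law of the state sequence then does not depend on the learner. Apply Lemma 4 to the policy that always stays, with $m=\lfloor T/D\rfloor$, $g=0$ and
$$y=x\le\epsilon(1+\kappa_2)\sqrt2\,\ell\sqrt m.$$
Together with (3), this gives $\Pr(E_T\le x)\le1/8$.

*Case 2: $\Psi_0>\kappa_2\sqrt{DT}$.* Then
$$\ell_0=\frac{K\Psi_0^2}{T}\ge\kappa_2^2D,\qquad\frac{T}{K\ell_0}=\frac{\Psi_0^2}{\ell_0^2}\ge\frac{\Psi_0^4}{(DT)^2}\ge\kappa_2^4.$$
Take $\ell=\lfloor\ell_0\rfloor$ and $m=\lfloor T/(4K\ell)\rfloor\ge T/(8K\ell)$, and consider $4K$ consecutive windows of length $m\ell$. Call a window quiet if it has no switch, has at most $g=2x/K$ moves, and changes $Y$ by at most $y=2x$ in absolute value. By (3), at least half of the windows are quiet when $E_T\le x$.

Since $x\le2\epsilon\Psi_0$, we have $g\le32\epsilon Dm$ and $y\le16\epsilon\ell\sqrt m$. By Lemma 4 and the coupling used for Theorem 1, each window is quiet with probability at most $1/8$. Markov's inequality gives $\Pr(E_T\le x)\le1/4$. ∎

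## 5 A Matching Upper Bound

Now $P$ is unknown. The learner is given a bound $D$ on the diameter and a bound $B\in[D,\infty]$ on the span. We set
$$H=\frac{DT}{S\Psi},\qquad\theta=\frac1{12SH},\qquad n=\big\lceil\max\{T/K,\ c_0S^2H\}\big\rceil,$$
where $c_0$ is a large absolute constant. We assume $H\ge SD$. Otherwise $T<S^2\Psi$, and any fixed policy meets our bound.

### 5.1 Our Algorithm

The algorithm runs in the doubling epochs of UCRL2. In each epoch it computes one optimistic plan. Every $n$ steps, it perturbs that plan to cancel the deviation accumulated so far.

**Confidence Sets.** Let $N_j^+(s,a)$ be the larger of $1$ and the number of visits to $(s,a)$ before epoch $j$. Let $\bar P_j$ be the empirical transition function. Put $\iota=\ln(2S^2AT/\delta)$ and $\alpha_j=\iota/N_j^+$. The set $\mathcal P_j(s,a)$ consists of all $p\in\Delta_{\mathcal S}$ with
$$|p(s')-\bar P_{j,s,a}(s')|\le4\sqrt{\bar P_{j,s,a}(s')\alpha_j(s,a)}+28\alpha_j(s,a)\quad\text{for all }s'.$$
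We use a standard consequence of Bernstein's inequality (Chen et al., 2022, Appendix C). With probability at least $1-\delta$, for all $j,s,a$ we have $P_{s,a}\in\mathcal P_j(s,a)$, and every $p\in\mathcal P_j(s,a)$ satisfies
$$|p(s')-P_{s,a}(s')|\le8\sqrt{P_{s,a}(s')\alpha_j(s,a)}+136\alpha_j(s,a).\tag{4}$$

**Flows.** As in Rosenberg and Mansour (2019), we put weights on triples. A *flow* is a function $\nu\ge0$ on $\mathcal S\times\mathcal A\times\mathcal S$ with $\nu(s,a,\cdot)\in\nu(s,a)\mathcal P_j(s,a)$ for all $(s,a)$. Omitted arguments are summed over. Flows form a polyhedral cone.

Write $|\nu|$ for the total mass, $\operatorname{div}\nu(s)$ for the outflow minus the inflow at $s$, and $\nu(U,U^c)$ for the mass going from $U\subseteq\mathcal S$ to its complement. Let
$$\Phi(\nu)=\min_{\emptyset\ne U\ne\mathcal S}\nu(U,U^c).$$
We say that $\nu$ *fits* $(d,J,v)$ if
$$\sum_{a,s'}\nu(s,a,s')\big(d(s,a)-J+v(s')-v(s)\big)=0\quad\text{for all }s.\tag{5}$$
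This property is preserved by adding flows and by multiplying a flow by a nonnegative function of $s$.

A *circulation* is a flow with mass one and divergence zero. If it has $\Phi(\nu)>0$, it defines a policy $\pi_\nu(a|s)=\nu(s,a)/\nu(s)$ and transitions $\nu(s,a,\cdot)/\nu(s,a)$, which together form an irreducible chain. The bias $v^{\nu,d}$ of this chain is the solution of (5) with $J=\langle\nu,d\rangle$. Up to additive constants, it is unique and linear in $d$.

**The Plan.** Let $\nu^0$ maximize $\langle\nu,r\rangle$ over circulations with $\langle\nu,c\rangle\le\tau$. If $B<\infty$, we also require, for each $d\in\{r,c\}$, that $\nu$ fit $(d,\langle\nu,d\rangle,v)$ for some $v$ with $\mathrm{sp}(v)\le B$. This is a stationary version of the span constraints of Chen et al. (2022). For $B=\infty$ the program is linear.

For states $x,y$, let $\phi_{x,y}$ be a flow of least mass with divergence $\mathbf 1_x-\mathbf 1_y$. It represents an optimistic fastest route from $x$ to $y$. Order the states cyclically and set
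$$\phi^\circ=\sum_x\phi_{x,x+1},\qquad\bar\nu=\big(1-|\phi^\circ|/H\big)\nu^0+\phi^\circ/H.$$
Let $\bar J=(\langle\bar\nu,r\rangle,\langle\bar\nu,c\rangle)$ and $\bar v(s)=(v^{\bar\nu,r}(s),v^{\bar\nu,c}(s))$. Both take values in $\mathbb R^2$.

**The Axes.** Reward and cost cannot always be steered separately. In $\mathcal M(D,\ell)$, cheap steering is possible only along the diagonal. We therefore choose coordinates greedily, much as one builds a barycentric spanner (Awerbuch and Kleinberg, 2008).

Let $u_1=\bar v(y_1)-\bar v(x_1)$ be a longest difference of two values of $\bar v$. Write $u_1=b_1e_1$ with $b_1\ge0$ and $e_1$ a unit vector. Let $e_2$ be a unit vector orthogonal to $e_1$. Let $u_2=\bar v(y_2)-\bar v(x_2)$ maximize $b_2=e_2\cdot u_2$. Then $b_i=\mathrm{sp}(e_i\cdot\bar v)$. Define
$$f_i(s,a)=e_i\cdot\big((r(s,a),c(s,a))-\bar J\big).$$

**Steering.** Let $\rho_{y,x}$ be the flow of expected transition counts of the chain of $\bar\nu$, started at $y$ and stopped on reaching $x$. Then $\omega_{x,y}=\phi_{x,y}+\rho_{y,x}$ has divergence zero. It travels quickly from $x$ to $y$ and returns by following the plan.

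Any $z=z_1e_1+z_2e_2$ with $|z_i|\le\theta b_i$ equals $\beta_1u_1+\beta_2u_2$, where
$$\beta_2=z_2/b_2,\qquad\beta_1=(z_1-\beta_2\,e_1\cdot u_2)/b_1,$$
with the convention $0/0=0$. Since $|e_1\cdot u_2|\le b_1$, we have $|\beta_1|+|\beta_2|\le3\theta$. Let $\omega_i=\omega_{x_i,y_i}$ if $\beta_i\ge0$, and $\omega_i=\omega_{y_i,x_i}$ otherwise. Define
$$\omega=|\beta_1|\omega_1+|\beta_2|\omega_2,\qquad\nu^z=(1-|\omega|)\bar\nu+\omega.$$

> **Algorithm 1: Optimistic Planning with Periodic Steering**
>
> For epochs $j=1,2,\dots$:
>
> 1. Compute $\bar\nu$ and $(e_i,b_i,f_i)$ for $i=1,2$. Set $Z_1=Z_2=0$.
> 2. Repeat the following *episode*. Let $z_i$ be the projection of $-Z_i/n$ onto $[-\theta b_i,\theta b_i]$. Follow $\pi_{\nu^z}$ for $n$ steps, adding $f_i(s_t,a_t)$ to $Z_i$ after each step.
> 3. End the epoch, even within an episode, once some pair $(s,a)$ has been visited $N_j^+(s,a)$ times in it.

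If a program is infeasible or some $|\phi_{x,y}|$ exceeds $D$, the learner plays uniformly during that epoch. This happens only when a confidence set fails.

### 5.2 Guarantees and Analysis

**Theorem 3.** *Let $\mathcal M$ have diameter at most $D$ and span at most $B\in[D,\infty]$. Algorithm 1 makes at most $K+SA\log_2(2T)$ switches. With probability at least $1-2\delta$, its error is $E_T=\tilde O(S^3A\Psi)$. For $B=\infty$, its planning uses $O(S^2)$ linear programs and linear systems of polynomial size per epoch.*

Running the algorithm with parameter $K/2$ and combining the three theorems gives the full picture.

**Corollary 4.** *Consider learners with at most $K\ge2SA\log_2(2T)$ switches.*

*(a) Fix a communicating CMDP. If it is regular, error $\tilde O(\sqrt T)$ is achievable. Otherwise, the best achievable error is $\tilde\Theta(\sqrt T+T^{2/3}/K^{1/3})$.*

*(b) Fix bounds $S,A\ge2$ on the numbers of states and actions, and take $D,B,T$ as in Theorem 2. Over CMDPs with diameter at most $D$ and span at most $B$, the minimax error is $\tilde\Theta(\Psi)$. In particular, $\tilde\Theta(\min\{B/D,\sqrt{T/D}\})$ switches are necessary and sufficient for error $\tilde O(\sqrt{DT})$.*

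Theorem 3 rests on four lemmas, proved in Appendix C. The first bounds a bias function through cuts.

**Lemma 5.** *Let $\nu$ be a circulation with $\Phi(\nu)>0$, and let $J=\langle\nu,d\rangle$.*

*(a) If $\big|\sum_{s\in U,a}\nu(s,a)(d(s,a)-J)\big|\le\beta\,\nu(U,U^c)$ for all $U$, then $\mathrm{sp}(v^{\nu,d})\le S\beta$.*

*(b) Suppose $\nu=\rho+\phi$ for flows $\rho$ and $\phi$, where $\rho$ fits $(d,J_0,v_0)$, $\|d-J_0\|_\infty\le2$ and $\mathrm{sp}(v_0)\le b$. Then*
$$\big|J-J_0-\langle\operatorname{div}\rho,v_0\rangle\big|\le2|\phi|,\qquad\mathrm{sp}(v^{\nu,d})\le S\Big(b+\frac{b\|\operatorname{div}\rho\|_1+4|\phi|}{\Phi(\nu)}\Big).$$

The next lemma is the central one. Along axis $i$, the available drift is $\theta b_i$, and the span of every steered policy is controlled by the same $b_i$. This remains true however strongly we steer along the other axis.

**Lemma 6.** *Consider an epoch whose confidence sets contain $P$, and let $L_i=2(Sb_i+D)$.*

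*(a) $\langle\bar\nu,r\rangle\ge J^\star-SD/H$ and $\langle\bar\nu,c\rangle\le\tau+SD/H$.*

*(b) $L_i=O(S^2\min\{H,SB\})$.*

*(c) If $|z_1|\le\theta b_1$ and $|z_2|\le\theta b_2$, then $\nu^z$ is a circulation with $\Phi(\nu^z)\ge1/(2H)$, and*
$$|\langle\nu^z,f_i\rangle-z_i|\le6\theta D,\qquad\mathrm{sp}(v^{\nu^z,f_i})\le L_i.$$

Let $\nu_t$ be the circulation in use at step $t$. Let $T_j$ be the length of epoch $j$, and put $\Lambda_j=\iota+S\sum_{t\in\text{epoch }j}\alpha_j(s_t,a_t)$.

**Lemma 7.** *There is an absolute constant $c_1$ such that the following holds with probability at least $1-2\delta$. All confidence sets contain $P$, and for every epoch $j$, every interval $I$ within it, and $i=1,2$,*
$$\Big|\sum_{t\in I}\big(f_i(s_t,a_t)-\langle\nu_t,f_i\rangle\big)\Big|\le c_1\Big(\sqrt{\Lambda_jL_i|I|}+L_i\Lambda_j+L_i|I|/n\Big).$$

Thus both the variance per step and the available drift scale with $L_i$. The drift then prevents noise from accumulating across episodes.

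**Lemma 8.** *On the event of Lemma 7, at all times in epoch $j$,*
$$|Z_i|=O\big(\sqrt{\Lambda_jL_in}+S^2H\Lambda_j+\theta DT_j\big).$$

*Proof of Theorem 3.* Each state-action pair ends at most $\log_2(2T)$ epochs, and at most $T/n\le K$ episodes are completed. This bounds the number of switches.

At the $k$-th visit to a pair, $k\le2N_j^+$. Hence $\sum_j\Lambda_j=\tilde O(S^2A)$. By Cauchy–Schwarz, $\sum_j\sqrt{\Lambda_j}=\tilde O(S^{3/2}A)$.

Over any initial part of an epoch, the sum of $(r,c)-\bar J$ equals $Z_1e_1+Z_2e_2$. Lemmas 6 and 8, together with $n\le T/K+O(S^2H)$, give
$$E_T=\tilde O\Big(\frac{SDT}{H}+S^4AH+S^{5/2}A\sqrt{\min\{H,SB\}\,T/K}\Big).$$
The first term is $S^2\Psi$. The second is $S^3ADT/\Psi\le S^3A\Psi$. The third is at most
$$S^3A\min\Big\{\sqrt{DT^2/(K\Psi)},\ \sqrt{BT/K}\Big\}.$$
By (1), either $\Psi\ge\sqrt{BT/K}$ or $\Psi^3\ge DT^2/K$. In both cases this minimum is at most $\Psi$. ∎

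The right dependence on $S$ and $A$, and an extension of Theorem 3 to CMDPs with transient states, remain open.

## A Omitted Details for Section 3

### A.1 Proof of Lemma 1

We use the following form of linear programming duality:
$$\langle\mu,d\rangle\ge0\ \text{ for all }\mu\in\mathcal Q\quad\Longrightarrow\quad\exists h:\ d(s,a)\ge h(s)-P_{s,a}h\ \text{ for all }(s,a).\tag{6}$$

Each $\mu\in\mathcal Q$ induces a Markov chain on the states in its support. Call $\mu$ *connected* if this chain is irreducible. In general the chain splits into closed irreducible classes. So $\mu$ is a convex combination of connected elements of $\mathcal Q$, which we call its *components*.

No connected $\mu$ solves (2). Otherwise, play $\mu(s,a)/\mu(s)$ on its support and play uniformly elsewhere. By weak communication, the support is reached from every state. This policy would therefore be optimal, and $\mathcal M$ would be regular.

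Let $\lambda\ge0$ be an optimal multiplier for (2), and put $w=J^\star-r+\lambda(c-\tau)$. Then $\langle\mu,w\rangle\ge0$ on $\mathcal Q$. The face $\mathcal F=\{\mu\in\mathcal Q:\langle\mu,w\rangle=0\}$ contains every solution of (2), and it contains the components of each of its elements.

If $\lambda=0$, every component of a solution has reward $J^\star$, and one of them has cost at most $\tau$. That component is a connected solution, which is impossible. Hence $\lambda>0$. Likewise, no connected element of $\mathcal F$ has cost exactly $\tau$, since it would solve (2).

Let $\mathcal Z$ be the union of the supports of the elements of $\mathcal F$. By convexity, some $\mu^\circ\in\mathcal F$ has support $\mathcal Z$. Apply (6) to $w$. The slack $w(s,a)-h(s)+P_{s,a}h$ is nonnegative, and its mean under any $\mu\in\mathcal Q$ is $\langle\mu,w\rangle$. The slack therefore vanishes on $\mathcal Z$, which shows that
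$$\mathcal F=\{\mu\in\mathcal Q:\mu(\mathcal Z^c)=0\}.$$

Let $\mu_k^\circ$ be the components of $\mu^\circ$, with state sets $\mathcal S_k$. On $\mathcal S_k$, let $\chi$ be the sign of $\langle\mu_k^\circ,c-\tau\rangle$, which is nonzero. Elsewhere, let $\chi=1$. Each $\mathcal S_k$ is closed under the pairs in $\mathcal Z$, which proves (a).

We claim that $\langle\mu,\chi(c-\tau)\rangle>0$ for all $\mu\in\mathcal F$. It suffices to treat connected $\mu$, and such a $\mu$ lives on a single $\mathcal S_k$. Every point of the segment from $\mu$ to $\mu_k^\circ$ lies in $\mathcal F$. Every such point is also connected, since it either equals $\mu$ or has the support of $\mu_k^\circ$. So the cost never equals $\tau$ on this segment, and the claim follows by continuity.

Finally, consider the linear inequalities
$$\langle\mu,w\rangle\ge\gamma\mu(\mathcal Z^c),\qquad\langle\mu,\chi(c-\tau)\rangle\ge\gamma-\kappa\mu(\mathcal Z^c).$$
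At vertices of $\mathcal Q$ that lie in $\mathcal F$, they hold for small $\gamma$. At every other vertex, both $\langle\mu,w\rangle$ and $\mu(\mathcal Z^c)$ are positive, so they hold for small $\gamma$ and large $\kappa$. There are finitely many vertices, so one choice works on all of $\mathcal Q$. Now (6) yields (b) and (c). ∎

### A.2 Proof of Lemma 2

By Lemma 1(b), the process
$$X_t=R_t+\lambda C_t-\gamma G_t+h_1(s_{t+1})-h_1(s_1)$$
is a submartingale with $X_0=0$. Stop it when $\max\{R_t,C_t\}$ first exceeds $x$. The stopped process is at most $u=(1+\lambda)(x+1)+\mathrm{sp}(h_1)$. Subtracting it from $u$ gives a nonnegative supermartingale. By Ville's inequality, the stopped process stays above $-3u$ with probability at least $3/4$.

If this happens and $E_T\le x$, then $\gamma G_t-\lambda C_t\le4u$ for all $t\le T$. Hence $-4u/\lambda\le C_t\le x$ and $G_T\le5u/\gamma$. Since $u=O(x)$, the lemma follows. ∎

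### A.3 Proof of Lemma 3

We take $\epsilon_1$ sufficiently small throughout, and note that $n\ge1/\epsilon_1$. An *excursion* from $s$ is the part of the trajectory from one visit to $s$ until the next. Some state has at least $N=\lceil n/S\rceil-1\ge n/(2S)$ excursions completed within the $n$ steps.

Fix $s$. Let $\mathcal E$ be the event that $s$ is such a state and that the event in the lemma occurs. By a union bound, it suffices to prove $\Pr(\mathcal E)=O(\sqrt{\epsilon_1})$, uniformly over policies.

Let $X_k$ be the sum of $\chi(s)(c-\tau)$ over the $k$-th excursion. Call an excursion *clean* if it has no wasteful step. All sums below are over $k\le N$. On $\mathcal E$, at most $g$ of these excursions are not clean, and
$$|X_k|\le2y,\qquad\Big|\sum_kX_k\Big|\le2y.\tag{7}$$

**Step 1: a few excursions must be large.** Let $M_k$ be the sum of $h_2(s_{t+1})-P_th_2$ over the steps $t\le n$ in the $k$-th excursion. These are disjoint predictable selections from one martingale difference sequence. Therefore
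$$\mathbb E\Big(\sum_kM_k\Big)^2=\mathbb E\sum_kM_k^2\le n\,\mathrm{sp}(h_2)^2.$$
So the variable $M=|\sum_kM_k|+(g\sum_kM_k^2)^{1/2}$ has mean $O(\sqrt{gn})$. By Markov's inequality,
$$\Pr(M>\gamma N/4)=O(\sqrt{g/n})=O(\sqrt{\epsilon_1}).$$
Let $\mathcal E'=\mathcal E\cap\{M\le\gamma N/4\}$.

Along a completed clean excursion, $\chi(s_t)=\chi(s)$ by Lemma 1(a). Such an excursion begins and ends at $s$, so summing Lemma 1(c) over it gives $X_k\ge\gamma+M_k$. On $\mathcal E'$, Cauchy–Schwarz shows that the clean $M_k$ sum to at least $-M$. Hence
$$\sum_{k\text{ clean}}X_k\ge\gamma(N-g)-\gamma N/4\ge\gamma N/2.$$
By (7), the other $X_k$ sum to at most $2y-\gamma N/2\le-\gamma N/4$. There are at most $g$ of them, so on $\mathcal E'$,
$$\sum_kX_k^2\ge2V,\qquad\text{where }V=\frac{\gamma^2N^2}{32g}.\tag{8}$$
Note that $y^2/V=O(\epsilon_1^2)$.

**Step 2: large independent terms rarely cancel.** Continue the policy forever. Let $\tilde X_k=X_k$ if the $k$-th excursion is finite and $|X_k|\le2y$, and let $\tilde X_k=0$ otherwise. If the trajectory begins fewer than $N$ excursions, supply independent ones. By the strong Markov property, the $\tilde X_k$ are i.i.d. Denote their mean by $\bar x$ and their variance by $\sigma^2$.

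On $\mathcal E'$, (7) and (8) give
$$\sum_k(\tilde X_k-\bar x)^2\ge\sum_k\tilde X_k^2-\frac1N\Big(\sum_k\tilde X_k\Big)^2\ge2V-4y^2\ge V.$$
By Markov's inequality, $\Pr(\mathcal E')\le N\sigma^2/V$. If $\sigma>0$, then (7) and Lemma 9 also give $\Pr(\mathcal E')=O(y/(\sigma\sqrt N))$. Multiplying the first bound by the square of the second yields
$$\Pr(\mathcal E')^3=O(y^2/V)=O(\epsilon_1^2).$$
Thus $\Pr(\mathcal E)=O(\sqrt{\epsilon_1})$. ∎

## B Omitted Details for Section 4

*Proof of Lemma 4.* Sample in advance an action for each time and state. This reduces the claim to deterministic Markov policies. Generate the transitions from independent uniform variables $U_t\in[0,1]$. The state flips when $U_t\le1/\ell$ under "stay", and when $U_t\le1/D$ under "move".

Split the steps into $m$ blocks of length $\ell$. Call a block

- *costly* if it has more than $D/10$ moves;
- *good* if it has exactly one flip, and that flip occurs under "stay";
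- *open* if, given its first state, it is good with probability at least $1/8$.

Condition on the past at the start of a block. With probability $(1-1/\ell)^{\ell-1}\ge1/e$, exactly one of its steps has $U_t\le1/\ell$. With probability at most $1/10$, one of its first $\lfloor D/10\rfloor$ moves has $U_t\le1/D$. If the first event occurs and the second does not, the block is good or costly. Therefore
$$\Pr(\text{good})+\Pr(\text{costly})\ge1/e-1/10>1/4.$$

It follows that, with conditional probability at least $1/8$, each block is either costly or both open and good. By Azuma's inequality, at least $m/16$ blocks are of this kind, except with probability $e^{-m/128}$. If $G_n\le g$, then at most $10g/D\le m/32$ blocks are costly. In that case at least $m/32$ blocks are open and good.

Now condition on the states at all block boundaries and on which blocks are good. This determines which blocks are open. By the Markov property, the blocks are conditionally independent.

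Consider an open good block. Its final state is determined by its first, so its conditional law is its law given its first state and the event that it is good. Its sum of $s_t$ is an integer that determines the flip time. Each flip time has conditional probability at most $(1/\ell)/(1/8)=8/\ell$. An interval of length $\ell/32$ contains at most $\ell/16$ integers, since $\ell\ge32$. So any such interval contains the block's sum with probability at most $1/2$.

When at least $m/32$ blocks are open and good, Lemma 10 bounds the conditional probability of $|Y_n|\le y$ by $O(\max\{y,\ell\}/(\ell\sqrt m))$. Altogether,
$$\Pr(G_n\le g,\ |Y_n|\le y)\le e^{-m/128}+O(\epsilon_2+\sqrt{\epsilon_2}),$$
which is at most $1/8$ for small $\epsilon_2$. ∎

## C Omitted Details for Section 5

### C.1 Proof of Lemma 5

Suppose that a flow $\rho$ fits $(d,J',v)$, and write $\rho(s,s')=\sum_a\rho(s,a,s')$. Sum (5) over $s\in U$, and write the outflow at $s$ as its divergence plus its inflow. Transitions within $U$ cancel, leaving
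$$\sum_{s\in U,a}\rho(s,a)(d(s,a)-J')=\sum_{s\in U}\operatorname{div}\rho(s)\,v(s)+\sum_{s\notin U,\,s'\in U}\rho(s,s')v(s')-\sum_{s\in U,\,s'\notin U}\rho(s,s')v(s').\tag{9}$$

(a) Apply (9) to $\nu$ and $v=v^{\nu,d}$, with $U$ a proper nonempty upper level set of $v$. The divergence vanishes, and $\nu(U^c,U)=\nu(U,U^c)$. So the right side is at least $\nu(U,U^c)(\min_Uv-\max_{U^c}v)$. Each gap between consecutive values of $v$ is therefore at most $\beta$, and there are fewer than $S$ gaps.

(b) Shift $v_0$ so that $\|v_0\|_\infty\le b/2$. This changes neither (5) nor $\langle\operatorname{div}\rho,v_0\rangle$. Taking $U=\mathcal S$ in (9) and adding the contribution of $\phi$ proves the first claim. In particular,
$$|J-J_0|\le\tfrac b2\|\operatorname{div}\rho\|_1+2|\phi|.$$
For general $U$, (9) and $\rho\le\nu$ give
$$\Big|\sum_{s\in U,a}\nu(s,a)(d(s,a)-J_0)\Big|\le b\,\nu(U,U^c)+\tfrac b2\|\operatorname{div}\rho\|_1+2|\phi|.$$
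Add the last two bounds and apply part (a). ∎

### C.2 Proof of Lemma 6

The expected transition counts of a fastest policy from $x$ to $y$ in the true CMDP form a flow with divergence $\mathbf 1_x-\mathbf 1_y$. Hence $|\phi_{x,y}|\le D$ and $|\phi^\circ|\le SD\le H$.

Every proper nonempty $U$ contains some $x$ with $x+1\notin U$, and $\phi_{x,x+1}$ sends net mass one out of $U$. So $\bar\nu$ is a circulation with $\Phi(\bar\nu)\ge1/H$.

(a) For $B=\infty$, let $\mu$ solve (2). For $B<\infty$, let $\mu$ be a stationary state-action distribution of an optimal policy with spans at most $B$. In both cases $\mu(s,a)P_{s,a}(s')$ is feasible for the program defining $\nu^0$. Thus $\langle\nu^0,r\rangle\ge J^\star$. Passing from $\nu^0$ to $\bar\nu$ changes reward and cost by at most $SD/H$.

(b) Let $d\in\{r,c\}$. Lemma 5(a) with $\beta=H$ gives $\mathrm{sp}(v^{\bar\nu,d})\le SH$. If $B<\infty$, Lemma 5(b) with $\phi=\phi^\circ/H$ also gives
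$$\mathrm{sp}(v^{\bar\nu,d})\le S(B+4SD)\le5S^2B.$$
So $b_i\le\sqrt2\,S\min\{H,5SB\}$. The claim follows since $D\le\min\{H,B\}$.

(c) We first bound hitting times in the chain of $\bar\nu$. The function $d(s,a)=\mathbb I\{s=x\}/\bar\nu(x)$ has gain one. Its bias is, up to a constant, minus the expected time to hit $x$. Lemma 5(a) applies with $\beta=H$, so $|\rho_{y,x}|\le SH$. Therefore
$$|\omega|\le3\theta(D+SH)\le1/2.$$
Hence $\nu^z$ is a circulation with $\nu^z\ge\bar\nu/2$, and $\Phi(\nu^z)\ge1/(2H)$.

Write $\nu^z=\rho+\phi$, where $\phi$ collects the two fastest routes with their weights $|\beta_1|$ and $|\beta_2|$. Then $\rho$ is $\bar\nu$ multiplied by a nonnegative function of $s$, so it fits $(f_i,0,e_i\cdot\bar v)$. Since $\operatorname{div}\rho_{y,x}=\mathbf 1_y-\mathbf 1_x$, we have
$$|\phi|\le3\theta D,\qquad\|\operatorname{div}\rho\|_1\le6\theta,\qquad\langle\operatorname{div}\rho,e_i\cdot\bar v\rangle=e_i\cdot(\beta_1u_1+\beta_2u_2)=z_i.$$
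Lemma 5(b) now gives the bound on the gain. It also gives
$$\mathrm{sp}(v^{\nu^z,f_i})\le S\big(b_i+2H\theta(6b_i+12D)\big)=Sb_i+b_i+2D\le L_i.\qquad∎$$

### C.3 Proof of Lemma 7

We adapt the variance recursion of Chen et al. (2022, Appendix C). Fix an epoch and an axis, and drop their indices. Note that $L\ge2$ and $\Lambda\ge\iota\ge1$.

Let $v_t$ be the bias $v^{\nu_t,f}$, shifted to take values in $[0,L]$. Let $\tilde P_t=\nu_t(s_t,a_t,\cdot)/\nu_t(s_t,a_t)$, and define
$$\zeta_t=f(s_t,a_t)-\langle\nu_t,f\rangle,\qquad q_t=\zeta_t+\tilde P_tv_t,\qquad\Delta_t=(P_t-\tilde P_t)v_t.$$
Then $|\zeta_t|\le2$ and $|q_t|\le2L$. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for expectation and variance given everything before $a_t$ is drawn. By (5), $\mathbb E_tq_t=v_t(s_t)$. We have the identity
$$\zeta_t=\big[q_t-v_t(s_t)\big]+\big[v_t(s_{t+1})-P_tv_t\big]+\Delta_t+\big[v_t(s_t)-v_t(s_{t+1})\big].\tag{10}$$
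Revealing $a_t$ and then $s_{t+1}$ makes the first two brackets a martingale difference sequence. Its predictable variation over $I$ is
$$W=\sum_{t\in I}\big(\mathrm{Var}_t(q_t)+\mathbb V(P_t,v_t)\big).$$

We apply Lemma 11 to this sequence, and to the analogous sequence for $q_t^2$ and $v_t(s_{t+1})^2$. The value of $L$ is known when the epoch begins. We set the increments to zero after the epoch ends, and in epochs whose confidence sets miss $P$. A union bound over starting times, axes and the two sequences costs probability $\delta$. We work on the resulting event, intersected with the event of (4).

Center $v_t$ at $P_tv_t$, and apply (4) and Cauchy–Schwarz. This gives
$$|\Delta_t|\le8\sqrt{S\alpha(s_t,a_t)\mathbb V(P_t,v_t)}+136SL\,\alpha(s_t,a_t).$$
Hence $\sum_{t\in I}|\Delta_t|=O(\sqrt{\Lambda W}+L\Lambda)$. The last bracket of (10) telescopes within each episode, and $I$ meets at most $k=|I|/n+2$ episodes. Therefore
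$$\Big|\sum_{t\in I}\zeta_t\Big|=O\big(\sqrt{\Lambda W}+L(\Lambda+k)\big).\tag{11}$$

It remains to bound $W$. Expand it as
$$W=\sum_{t\in I}\big[\mathbb E_tq_t^2-q_t^2+P_tv_t^2-v_t(s_{t+1})^2\big]+\sum_{t\in I}\big[q_t^2-(P_tv_t)^2\big]+\sum_{t\in I}\big[v_t(s_{t+1})^2-v_t(s_t)^2\big].$$
The first sum is $O(L\sqrt{\iota W}+L^2\iota)$, by Lemma 11 and the inequality $\mathrm{Var}(X^2)\le4\|X\|_\infty^2\mathrm{Var}(X)$. The second is at most $3L\sum_{t\in I}(2+|\Delta_t|)$, since $q_t-P_tv_t=\zeta_t-\Delta_t$. The third is at most $kL^2$. Thus
$$W=O\big(L|I|+L\sqrt{\Lambda W}+L^2(\Lambda+k)\big).$$
Solving for $W$ gives $W=O(L|I|+L^2(\Lambda+k))$. Substitute this into (11) and use $\sqrt{\Lambda k}\le\Lambda+k$. ∎

### C.4 Proof of Lemma 8

Again drop the indices of the epoch and the axis. Put $\eta=\theta/(2S)=1/(24S^2H)$. The definition of $L$ gives
$$\theta b\ge\eta L-\theta D.$$
Take $c_0=48c_1$, so that $c_1/n\le\eta/2$.

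Consider first the value of $Z$ at the end of a completed episode. Among the episodes so far in this epoch, take the last one whose starting value $Z^0$ is at most $n\theta b$. One exists, because the epoch starts with $Z=0$. In that episode, the choice of $z$ ensures $Z^0+nz\le0$. In all later episodes, $z=-\theta b$.

Let the interval from the start of that episode to the present have length $n+u$. By Lemmas 6(c) and 7,
$$\begin{aligned}
Z&\le-\theta bu+6\theta D(n+u)+c_1\Big(\sqrt{\Lambda L(n+u)}+L\Lambda+L(n+u)/n\Big)\\
&\le c_1\sqrt{\Lambda Ln}+2c_1L\Lambda+7\theta DT_j+\Big(c_1\sqrt{\Lambda Lu}-\eta Lu/2\Big).
\end{aligned}$$
The last bracket is at most $c_1^2\Lambda/(2\eta)$, whatever the values of $L$ and $u$. Both $L$ and $1/\eta$ are $O(S^2H)$, so $Z$ obeys the claimed bound. The argument for $-Z$ is symmetric.

Now consider a time $k\le n$ steps into an episode with starting value $Z^0$. The choice of $z$ gives $|Z^0+kz|\le|Z^0|$, and $|Z^0|$ has just been bounded. One more application of Lemmas 6(c) and 7, to these $k$ steps, finishes the proof. ∎

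## D Concentration and Anti-Concentration Inequalities

All implied constants below are absolute. The first two results can be found in Petrov (1995).

**Lemma 9** (consequence of the Berry–Esseen theorem). *Let $X_1,\dots,X_N$ be i.i.d. with $|X_k|\le b$ and variance $\sigma^2>0$. Then $\Pr(|\sum_kX_k|\le b)=O(b/(\sigma\sqrt N))$.*

**Lemma 10** (Kolmogorov–Rogozin inequality). *Let $X_1,\dots,X_m$ be independent. Suppose that at least $k\ge1$ of them give probability at most $1/2$ to every closed interval of length $a>0$. Then, for $b\ge a$, their sum lies in any given interval of length $b$ with probability $O(b/(a\sqrt k))$.*

**Lemma 11** (Freedman, 1975, with a union bound over dyadic ranges of the variance). *Let $X_1,\dots,X_N$ be martingale differences with $|X_k|\le b$. Let $W_k$ be the sum of the first $k$ conditional variances. With probability at least $1-\delta$, for all $k\le N$,*
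$$\Big|\sum_{i\le k}X_i\Big|=O\Big(\sqrt{W_k\ln(2N/\delta)}+b\ln(2N/\delta)\Big).$$
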